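# Online Regularized Classification as a Running Average

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ying and Zhou proved that online regularized classification with a convex loss converges in the norm of a reproducing kernel Hilbert space, provided that the iterates are bounded and the step sizes tend to zero with divergent sum. We give a short, self-contained proof. The algorithm keeps a running average of vectors, each of which is, in mean square, no farther from the target than from the current average. Convergence then follows as in the law of large numbers. The proof uses no optimality equation, smoothing, weak compactness or subgradient of the risk. The same argument gives the convergence rates for polynomially decaying step sizes, with smaller constants.

**Index Terms**—Online learning, classification, reproducing kernel Hilbert spaces, regularization, law of large numbers.

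## I. INTRODUCTION

The subject of this paper is the convergence theorem of Ying and Zhou [1] for online classification. We begin with its setting.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times\{1,-1\}$. The samples $z_t=(x_t,y_t)$, $t\ge1$, are independent with law $\rho$. Let $K$ be a Mercer kernel on $X$ and $\mathcal H_K$ its reproducing kernel Hilbert space (RKHS). With $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$, we have

$$f(x)=\langle f,K_x\rangle_K,\qquad \|K_x\|_K\le\kappa,\qquad |f(x)|\le\kappa\|f\|_K. \tag{1}$$

The loss $\phi:\mathbb R\to\mathbb R_+$ is convex. Its left derivative $\phi'_-$ is nondecreasing, hence bounded on bounded intervals, and satisfies

$$\phi'_-(a)(a-b)\ge\phi(a)-\phi(b),\qquad a,b\in\mathbb R. \tag{2}$$

In [1] the loss is also *admissible*, meaning that $\phi'(0)$ exists and is negative. We assume this only for the rates.

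*Definition 1:* For $\lambda>0$, the *regularizing function* $f_\lambda$ is the minimizer over $\mathcal H_K$ of the regularized generalization error

$$F(f)=\int_Z\phi(yf(x))\,d\rho+\frac\lambda2\|f\|_K^2 .$$

Its existence and uniqueness are standard, and are recalled in Section IV.

*Definition 2:* Given step sizes $\eta_t>0$, the *learning sequence* starts at $f_1=0$ and is updated by

$$f_{t+1}=f_t-\eta_tg_t,\qquad g_t=\phi'_-(y_tf_t(x_t))\,y_tK_{x_t}+\lambda f_t. \tag{3}$$

The proof in [1] that $f_t$ converges to $f_\lambda$ goes through a lower bound for $F(f)-F(f_\lambda)$. For differentiable losses, this bound comes from an optimality equation and an integration along a segment. It is extended to general losses by smoothing and weak compactness. It gives a recursion for the error, which is unrolled into a sum of products and estimated in two pieces.

Shorter derivations of that recursion are well known in stochastic optimization [2], [3], [4]. The shortest we know is that of Lacoste-Julien, Schmidt and Bach [4], who apply it to step sizes of order $1/t$. General step sizes can then be handled by a lemma on numerical sequences [5], [6]. Lei and Zhou [7] characterize the step sizes that give convergence for smooth losses in finite dimension. Grimmer and Li [8] treat nonsmooth problems with general step sizes through an equivalence with dual averaging.

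Our proof combines three known ideas.

- Iteration (3) computes a weighted average of rescaled subgradients of the loss. This appears in the work on Pegasos [9] and in Bach [10].
- The minimizer of a smooth $\lambda$-strongly convex function $G$ lies in the ball centered at $w-\nabla G(w)/\lambda$ whose boundary passes through $w$. This is the starting point of Bubeck, Lee and Singh [11]. Our inequality (7) is a mean square version of it.
- Averaged iterations can be studied through the elementary identity (8) below, as is customary in fixed point theory [12].

Our contribution is to combine them into a direct proof, which we have not seen elsewhere.

## II. MAIN RESULTS

The main theorem is [1, Theorem 1]. We state its conclusion in mean square, as is also obtained in the original proof.

*Theorem 1:* Let $\lambda>0$ and suppose that

$$\lim_{t\to\infty}\eta_t=0,\qquad\sum_{t=1}^\infty\eta_t=\infty. \tag{4}$$

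If $\{f_t\}$ is uniformly bounded in $\mathcal H_K$, then $\mathbb E\|f_{T+1}-f_\lambda\|_K^2\to0$ as $T\to\infty$. In particular, $\mathbb E\|f_{T+1}-f_\lambda\|_K\to0$.

The whole proof is in Section III. It does not use the next statement, [1, Theorem 2], on which the original proof depends. For completeness, Section IV gives the standard short argument for it.

*Theorem 2:* Every $f\in\mathcal H_K$ satisfies

$$\frac\lambda2\|f-f_\lambda\|_K^2\le F(f)-F(f_\lambda). \tag{5}$$

### A. Polynomially decaying step sizes

The proof of Theorem 1 also gives rates. For an admissible loss, put $B=\kappa|\phi'(0)|/\lambda$ and

$$M=\sup_{0<|r|\le\kappa B}\frac{|\phi'_-(r)-\phi'(0)|}{|r|},\qquad C=4\kappa^2\sup_{|r|\le\kappa B}|\phi'_-(r)|^2.$$

*Theorem 3:* Let $\phi$ be admissible with $M<\infty$, and let $\eta_t=1/(\mu t^\theta)$ with $\mu\ge M\kappa^2+\lambda$.

1) If $0<\theta<1$, then $\mathbb E\|f_{T+1}-f_\lambda\|_K^2$ is at most

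$$\left(\|f_\lambda\|_K^2+\frac{C\,(T/2)^{1-\theta}}{(1-\theta)\mu^2}\right)\exp\left\{-\frac{(1-2^{\theta-1})\lambda}{(1-\theta)\mu}T^{1-\theta}\right\}+\frac{2C}{\lambda\mu T^\theta}.$$

2) If $\theta=1$ and $\mu>\lambda$, then it is at most

$$\left(\|f_\lambda\|_K^2+\frac{4C}{\mu(\mu-\lambda)}\right)T^{-\lambda/\mu}.$$

This is [1, Theorem 5] with the constants $9,19,9$ lowered to $1,2,4$. There, $\|f_\lambda\|_K^2$ is further bounded in terms of the regularization error. Our $C$ plays the role of the constant in [1, (60)], where we read the missing square as a misprint. Theorem 3 is proved in Section VI.

### B. Comparison with existing proofs

Relative to [1], we dispense with Lemmas 1 and 2, Theorem 2 with its smoothing and weak limits, and the unrolling and splitting of the sum.

A more demanding comparison is with the proof assembled from [4] and [5] or [6]. The differences are as follows.

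1) That proof identifies the conditional mean of $g_t$ as a subgradient of $F$ (see [13, Lemma 9.5] for the finite-dimensional statement). It then applies the subgradient inequality for strongly convex functions. We take expectations of real numbers only, and the one property of $F$ that we use is $F(f_\lambda)\le F(f_t)$.

2) Its noise term is $\eta_t^2\,\mathbb E\|g_t\|_K^2$, which involves $\lambda f_t$. Even for the hinge loss, bounding it takes a separate induction [4, Appendix A]. Our noise term is never larger, and it depends on $f_t$ only through the slope of the loss.

3) In place of the sequence lemma, we subtract $\varepsilon$ from both sides of the recursion. This device is folklore and could be used in the other proof too.

The gain over this second proof is smaller than the gain over [1], since both short proofs rest on convexity and the expansion of a square.

## III. GENERAL CONVERGENCE BY AVERAGING

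*Proof of Theorem 1:* Put $\alpha_t=\lambda\eta_t$, $s_t=\phi'_-(y_tf_t(x_t))$ and $u_t=-s_ty_tK_{x_t}/\lambda$. Then (3) reads

$$f_{t+1}=(1-\alpha_t)f_t+\alpha_tu_t. \tag{6}$$

Write $a_t=\mathbb E\|f_t-f_\lambda\|_K^2$ and $V_t=\mathbb E\|u_t-f_\lambda\|_K^2$. Since the $f_t$ are uniformly bounded, (1) shows that the $s_t$, $u_t$ and $V_t$ are too.

*Step 1: $u_t$ is no farther from $f_\lambda$ than from $f_t$, in mean square.* Expanding the squares and using (1) and (2), we get

$$\begin{aligned}
\frac\lambda2\Big(\|u_t-f_t\|_K^2-\|u_t-f_\lambda\|_K^2\Big)
&=s_t\big(y_tf_t(x_t)-y_tf_\lambda(x_t)\big)+\frac\lambda2\big(\|f_t\|_K^2-\|f_\lambda\|_K^2\big)\\
&\ge\phi(y_tf_t(x_t))-\phi(y_tf_\lambda(x_t))+\frac\lambda2\big(\|f_t\|_K^2-\|f_\lambda\|_K^2\big).
\end{aligned}$$

As $z_t$ is independent of $f_t$, the last line has expectation $\mathbb EF(f_t)-F(f_\lambda)\ge0$. Hence

$$V_t\le\mathbb E\|u_t-f_t\|_K^2. \tag{7}$$

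*Step 2: Averaging.* Apply the identity

$$\|(1-\alpha)v+\alpha w\|_K^2=(1-\alpha)\|v\|_K^2+\alpha\|w\|_K^2-\alpha(1-\alpha)\|w-v\|_K^2 \tag{8}$$

to $v=f_t-f_\lambda$, $w=u_t-f_\lambda$ and $\alpha=\alpha_t$. Whenever $\alpha_t\le1$, (6) and (7) give

$$a_{t+1}\le(1-\alpha_t)a_t+\alpha_tV_t-\alpha_t(1-\alpha_t)V_t=(1-\alpha_t)a_t+\alpha_t^2V_t. \tag{9}$$

Given $\varepsilon>0$, choose $n$ such that $\alpha_t\le1$ and $\alpha_tV_t\le\varepsilon$ for all $t\ge n$. For these $t$, (9) yields $a_{t+1}-\varepsilon\le(1-\alpha_t)(a_t-\varepsilon)$. Therefore, for $T\ge n$,

$$a_{T+1}-\varepsilon\le(a_n-\varepsilon)\prod_{t=n}^T(1-\alpha_t)\le a_n\exp\Big\{-\sum_{t=n}^T\alpha_t\Big\}. \tag{10}$$

The right side tends to zero by (4). Since $\varepsilon$ is arbitrary, $a_{T+1}\to0$. Finally, $\mathbb E\|f_{T+1}-f_\lambda\|_K\le\sqrt{a_{T+1}}$. ∎

*Remark:* For each fixed $t$, induction shows that $f_t$ and $u_t$ are bounded functions of the sample, so all the expectations above are finite in any case. Uniform boundedness served only to give $\alpha_tV_t\to0$. It can therefore be replaced by the weaker condition $\eta_t\,\mathbb Es_t^2\to0$. For a Lipschitz loss, such as the hinge or logistic loss, this follows at once from (4).

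## IV. EXCESS REGULARIZED ERROR AND THE RKHS NORM

In this section we obtain Theorem 2 from the same identity. The convexity of $\phi$ and (8) give, for $f,h\in\mathcal H_K$ and $0<\alpha<1$,

$$\inf F\le F\big((1-\alpha)h+\alpha f\big)\le(1-\alpha)F(h)+\alpha F(f)-\frac\lambda2\alpha(1-\alpha)\|f-h\|_K^2. \tag{11}$$

With $\alpha=1/2$, this shows that every minimizing sequence of the nonnegative functional $F$ is Cauchy, and that there is at most one minimizer. By (1) and the continuity of $\phi$, the functional $F$ is continuous. So $f_\lambda$ exists and is unique.

*Proof of Theorem 2:* Take $h=f_\lambda$ in (11), subtract $F(f_\lambda)$ and divide by $\alpha$. This gives

$$\frac\lambda2(1-\alpha)\|f-f_\lambda\|_K^2\le F(f)-F(f_\lambda).$$

Letting $\alpha\to0$ proves (5). ∎

## V. A BOUND ON THE ITERATES

The rates require an explicit bound on the learning sequence. The following lemma is [1, Theorem 4]. We keep the decomposition used there and replace its operator estimate by the expansion of a square.

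*Lemma 1:* Let $\phi$ be admissible with $M<\infty$. If $\eta_t(M\kappa^2+\lambda)\le1$ for all $t$, then $\|f_t\|_K\le B$ for all $t$.

*Proof:* The bound holds for $f_1=0$. Suppose that it holds for $f_t$. Then $|y_tf_t(x_t)|\le\kappa B$. As $\phi'_-$ is nondecreasing, $s_t=\phi'(0)+m\,y_tf_t(x_t)$ for some $m\in[0,M]$. Thus

$$f_{t+1}=w-\eta_t\phi'(0)y_tK_{x_t},\qquad w=(1-\alpha_t)f_t-\eta_tmf_t(x_t)K_{x_t}.$$

Since $\eta_tmK(x_t,x_t)\le1-\alpha_t$, we have

$$\|w\|_K^2=(1-\alpha_t)^2\|f_t\|_K^2-\eta_tmf_t(x_t)^2\big[2(1-\alpha_t)-\eta_tmK(x_t,x_t)\big]\le(1-\alpha_t)^2B^2.$$

Hence $\|f_{t+1}\|_K\le(1-\alpha_t)B+\eta_t\kappa|\phi'(0)|=B$. ∎

## VI. RATES OF CONVERGENCE

We now apply (9) and (10) to polynomially decaying step sizes. The cut at $T/2$ is taken from [1, Lemma 5].

*Proof of Theorem 3:* Put $\nu=\lambda/\mu\le1$, so that $\alpha_t=\nu t^{-\theta}\le1$. By Lemma 1, both $\lambda\|u_t\|_K$ and $\lambda\|f_t\|_K$ are at most $\sqrt C/2$. So (7) gives $V_t\le C/\lambda^2$, and (9) becomes

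$$a_{t+1}\le(1-\nu t^{-\theta})a_t+\frac{C}{\mu^2t^{2\theta}},\qquad a_1=\|f_\lambda\|_K^2. \tag{12}$$

1) Let $n=\lceil T/2\rceil$ and $\varepsilon=2C/(\lambda\mu T^\theta)$. Then $\alpha_tV_t\le\varepsilon$ for $t\ge n$, so (10) applies. From (12) and $n-1\le T/2$,

$$a_n\le a_1+\frac C{\mu^2}\sum_{t<n}t^{-\theta}\le a_1+\frac{C\,(T/2)^{1-\theta}}{(1-\theta)\mu^2}.$$

From $n\le(T+1)/2$,

$$\sum_{t=n}^T\alpha_t\ge\nu\int_{(T+1)/2}^{T+1}r^{-\theta}\,dr\ge\frac{\nu(1-2^{\theta-1})}{1-\theta}\,T^{1-\theta}.$$

Substituting these two estimates into (10) proves the first bound.

2) Here $\nu<1$. We have $1-\nu/t\le e^{-\nu/t}\le(t/(t+1))^\nu$ and $(t+1)^\nu\le2t^\nu$. Hence (12) implies

$$(t+1)^\nu a_{t+1}\le t^\nu a_t+\frac{2C}{\mu^2}\,t^{\nu-2}.$$

Summing over $1\le t\le T$ and using $\sum_{t\ge1}t^{\nu-2}\le2/(1-\nu)$ proves the second bound. ∎

## VII. CONCLUSION AND QUESTIONS

The convergence theorem of [1] reduces to the comparison of distances (7). The rest of its proof concerns running averages in a Hilbert space. We have not revisited the learning rates of [1], which also involve approximation and comparison estimates.

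Two questions about the method remain.

1. If $\lambda$ varies with $t$, both (6) and (7) survive, but the target moves. Can the fully online algorithm be analyzed as briefly?

2. Independence is used only to pass from the pointwise inequality in Step 1 to (7). For which dependent samples does an averaged form of (7) hold with a negligible error?

## APPENDIX: RELATION TO THE LAW OF LARGE NUMBERS

Take the hinge loss $\phi(r)=(1-r)_+$, with $\lambda\ge\kappa^2$ and $\alpha_t\le1$. Then $\|u_t\|_K\le\kappa/\lambda$, so (6) gives $\|f_t\|_K\le\kappa/\lambda$ and $y_tf_t(x_t)\le1$. Hence $s_t=-1$, and the vectors $u_t=y_tK_{x_t}/\lambda$ are independent and identically distributed.

Let $\bar u$ be their mean. We have

$$F(f)\ge1-\lambda\langle\bar u,f\rangle_K+\frac\lambda2\|f\|_K^2,$$

with equality at $f=\bar u$, where the right side is least. Thus $f_\lambda=\bar u$. For $\alpha_t=1/t$, Theorem 1 says that $(u_1+\dots+u_T)/T\to\bar u$ in mean square.

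In this case (7) is the familiar fact that the mean is the best least squares predictor. Step 2 proves the law of large numbers from that fact alone, and Step 1 shows that $f_\lambda$ retains property (7) for every convex loss.
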